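# Nearly Optimal Weights for the Combination Projection Method: Accelerating the Iterates Themselves under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The combination projection method (CPM) solves $m$ convex inequalities in a Hilbert space by repeatedly projecting onto the level set of one convex combination of them. We determine, up to logarithmic factors, how much the choice of weights alone can accelerate it. Suppose that the initial point lies in a ball of radius $R$ about a Slater point with margin $\gamma$, and that the constraints have subgradients of norm at most $L$ on this ball. Put $\kappa=LR/\gamma$. If only violated constraints receive weight, order $\kappa^2$ projections can be needed to halve the distance to the solution set. We construct a deterministic rule, which knows $L,R,\gamma$ and also weights satisfied constraints, whose iterates converge in norm with error at most $2R\,2^{-\lfloor k/K\rfloor}$, where $K=O(\kappa^{2/3}\log^2(2\kappa)\log(2m\kappa))$. No smoothness is required, and the iterate is never extrapolated, averaged or reset. For large $m$, the exponent $2/3$ is optimal among deterministic rules that see only the iterates and their constraint values. We also show that, if the projection is replaced by an arbitrary point of the level set in a convex domain of diameter $D$ that contains a solution and carries the same subgradient bound, then $\tilde O(LD/\varepsilon)$ steps yield an $\varepsilon$-feasible convex combination. The bounds count steps, not the arithmetic needed to compute the weights.

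**Keywords:** convex feasibility problem; combination projection method; surrogate constraint; last-iterate convergence; Hilbert space

**MSC:** 90C25; 47J25; 65K05; 68Q25

---

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and let $P_D$ denote the projection onto a nonempty closed convex set $D$. Given continuous convex functions $c_1,\dots,c_m:\mathcal H\to\mathbb R$, put $c=(c_1,\dots,c_m)$ and $f=\max_i c_i$. The convex feasibility problem (CFP) asks for a point of

$$C=\{x\in\mathcal H\mid f(x)\le 0\}.$$

For a probability vector $\beta\in\mathbb R^m$, the set $H(\beta)=\{x\mid\langle\beta,c(x)\rangle\le0\}$ contains $C$. The combination projection method (CPM) of He and Dong [1] is the iteration

$$x^{k+1}=P_{H(\beta^k)}x^k,\qquad k\ge0. \tag{1}$$

It belongs to the family of surrogate constraint methods [2,3]. Each step involves a single inequality, and it has a closed form when the constraints describe balls or half-spaces. In [1], $\beta^k$ is supported on the constraints violated at $x^k$, and weak convergence is proved. That paper closes by asking how to select the weights so as to speed up the method.

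We study this question under the following assumption.

**(A)** There are $w\in\mathcal H$ and $\gamma,R,L>0$ such that $f(w)\le-\gamma$, the point $x^0$ lies in $X=\{x\mid\|x-w\|\le R\}$, and every $c_i$ has a subgradient of norm at most $L$ at every point of $X$.

Put $\kappa=LR/\gamma$. We assume $\kappa\ge1$, since otherwise $x^0\in C$. Projecting onto a most violated constraint halves $\operatorname{dist}(x^k,C)$ in $O(\kappa^2)$ steps, which is the classical rate of relaxation methods [4,5]. Example 1 below shows that no weights supported on the violated constraints do better. We therefore allow all probability vectors in (1).

Faster rates are known for other algorithms. Smoothing and mirror-prox methods [6,7] reduce $\kappa^2$ to $\tilde O(\kappa)$ for linear inequalities, where $\tilde O$ hides logarithmic factors. Cutting planes in the space of multipliers give high accuracy at a cost polynomial in $m$ [8]. The closest result is that of Karmarkar, O'Carroll and Sidford [9], who solve ball–simplex matrix games, and hence linear separability with margin $1/\kappa$, with $\tilde O(\kappa^{2/3})$ matrix–vector products. Kornowski and Shamir [10] proved the matching lower bound.

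All of these algorithms choose their query points freely. Iteration (1) cannot do so. It has no step size, and it cannot return to an earlier point or jump to an average. Every attempt to learn about a combination moves the iterate irreversibly. Moreover, for nonlinear constraints, information collected at one point need not remain valid at the next.

The main purpose of this paper is to show that the weights alone nevertheless give the exponent $2/3$, for the iterates themselves and for nonsmooth convex constraints. Our results are as follows.

- Under (A), a deterministic weight rule makes (1) converge in norm, and the error bound halves every $\tilde O(\kappa^{2/3})$ steps (Theorem 2).
- Without a Slater point, the same rule applied to $c_i-\varepsilon/2$ makes every iterate $\varepsilon$-feasible after $\tilde O((LR/\varepsilon)^{2/3})$ steps. Here $R$ bounds the distance to a solution (Corollary 2).
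- Both exponents are optimal for deterministic rules when $m$ may grow with the number of steps (Theorem 3).
- For *any* points $x^{k+1}\in H(\beta^k)$ in a convex set where the subgradient bound holds, with steps of length at most $\rho$ and bounded violations, a convex combination with violation at most $\sigma$ is found in $\tilde O(L\rho/\sigma)$ steps (Theorem 1).

The last statement gives $\tilde O(LD/\varepsilon)$ calls to an arbitrary Lagrangian relaxation oracle on a domain of diameter $D$ (Corollary 1). Multiplicative weights [11] give $\tilde O((LD/\varepsilon)^2)$, and the exponent two is necessary when the constraints are merely bounded [12].

Several ingredients come from earlier work. Our potential is an entropic version of the Gaussian mean width, and Lemma 4(ii) adapts the Steiner point estimate of Bubeck et al. [13]. The rate $\tilde O(1/k)$ for Euclidean-Lipschitz minimization over the $\ell_1$ ball [14–16], obtained in [15,16] from such stable centers, is essentially the case of Corollary 1 with known affine constraints. The alternative "make progress or learn the matrix" is from [9]. Quadratic corrections and rescaled copies of experts are standard in online learning [17,18], and comparing the last iterate with earlier ones is a known device for subgradient methods [19].

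To our knowledge, two arguments are new. First, the nonlinearity of a constraint is paid for by its own gap in Jensen's inequality. Second, the iterates can stay far from a nearly feasible average only by using up Lagrange multipliers, whose sum is bounded under (A).

## 2. Preliminaries

Dividing all $c_i$ by $L$ does not change any $H(\beta)$. In the lemmas, algorithms and proofs we therefore take $L=1$. The subgradient bound then makes each $c_i$ 1-Lipschitz on $X$.

**Lemma 1.** *Assume (A), and let $\{x^k\}$ be generated by (1) with arbitrary weights.*

*(i) There are numbers $\lambda_k\ge0$ such that, for all $z\in\mathcal H$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|x^{k+1}-x^k\|^2+2\lambda_kf(z). \tag{2}$$

*In particular, $\{x^k\}$ is Fejér monotone with respect to $C$ and stays in $X$.*

*(ii) If $x\in X$, $f(x)\le\sigma$, $\sigma\ge0$ and $0\le\theta\le\gamma$, then some $x'\in X$ satisfies $f(x')\le-\theta$ and $\|x'-x\|\le\kappa(\sigma+\theta)$.*

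*(iii) If $x\in X$, then $P_Cx\in X$ and $f(x)\le\operatorname{dist}(x,C)$.*

**Proof.** (i) The function $G=\langle\beta^k,c\rangle$ is continuous and convex, and $G(w)<0$. By the Karush–Kuhn–Tucker theorem, $x^k-x^{k+1}=\lambda_k\xi$ with $\lambda_k\ge0$, $\xi\in\partial G(x^{k+1})$ and $\lambda_kG(x^{k+1})=0$. Hence

$$\langle x^k-x^{k+1},z-x^{k+1}\rangle\le\lambda_kG(z)\le\lambda_kf(z).$$

Expanding $\|x^k-z\|^2$ gives (2).

(ii) Take $x'=x+\frac{\sigma+\theta}{\sigma+\gamma}(w-x)$.

(iii) The map $P_C$ is nonexpansive and fixes $w$, and $f$ is 1-Lipschitz on $X$. □

The next lemma transfers information from averages to the last iterate.

**Lemma 2.** *In the setting of Lemma 1, let $a\le b$ and $\Lambda=\sum_{a\le k<b}\lambda_k$. Let $z\in\mathcal H$ and $z'\in\operatorname{conv}\{x^a,\dots,x^b\}$ satisfy $f(z),f(z')\le\sigma$, where $\sigma\ge0$. Then*

$$\|x^b-z'\|^2\le\|x^a-z\|^2+2\sigma\Lambda .$$

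**Proof.** Write $z'=\sum_k\mu_kx^k$ as a convex combination. For $a\le k\le b$, (2) gives

$$\|x^b-z'\|^2\le\|x^k-z'\|^2+2\sigma\sum_{k\le j<b}\lambda_j,\qquad \|x^k-z\|^2\le\|x^a-z\|^2+2\sigma\sum_{a\le j<k}\lambda_j .$$

Average both inequalities with the weights $\mu_k$, and use $\sum_k\mu_k\|x^k-z'\|^2\le\sum_k\mu_k\|x^k-z\|^2$. □

The following facts are familiar from ridge regression. We write $S_a$ for row $a$ of a matrix $S$.

**Lemma 3.** *Let $u_1,\dots,u_r\in\mathcal H$ and $y_1,\dots,y_r\in\mathbb R^n$. Let $\Gamma=I+(\langle u_i,u_j\rangle)_{i,j}=BB^\top$ be the Cholesky factorization, and define $S=[s_1,\dots,s_r]$ by $y_t=\sum_{j\le t}B_{tj}s_j$.*

*(i) The columns $s_1,\dots,s_{r-1}$ do not depend on $(u_r,y_r)$. The last row $(b,b_0)$ of $B$, where $b_0=B_{rr}$, satisfies $\|b\|\le\|u_r\|$ and $1\le b_0^2\le1+\|u_r\|^2$.*

*(ii) For every index $a$ and every $\xi\in\mathcal H$,*

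$$\|S_a\|^2\le\|\xi\|^2+\sum_{t=1}^r\big(y_{t,a}-\langle\xi,u_t\rangle\big)^2 .$$

**Proof.** (i) Cholesky factors of leading submatrices are nested. We have $\|b\|^2+b_0^2=1+\|u_r\|^2$. Also $b_0^2\ge1$, because $b_0^2$ is a Schur complement of $\Gamma\succeq I$.

(ii) Put $Y=(y_{t,a})_t$, $\zeta=\Gamma^{-1}Y$ and $e_t=Y_t-\langle\xi,u_t\rangle$. Then $\|S_a\|^2=\zeta^\top Y=\zeta^\top\Gamma\zeta$, and

$$\zeta^\top Y=\Big\langle\xi,\sum_t\zeta_tu_t\Big\rangle+\zeta^\top e\le(\|\xi\|^2+\|e\|^2)^{1/2}(\zeta^\top\Gamma\zeta)^{1/2}.\qquad\square$$

We now introduce the potential. Fix $\ell\ge1$. For $S\in\mathbb R^{n\times r}$, let $A(S)=\{a\mid\|S_a\|^2\le\ell\}$, and assume that this set is nonempty. Let $\Delta(S)$ be the set of probability vectors supported on $A(S)$. For a concave function $\varphi:\mathbb R^n\to\mathbb R$ and $z\in\mathbb R^r$, put

$$U_z(p)=-\sum_ap_a\log p_a+\varphi(p)+\sum_ap_a\big(\langle S_a,z\rangle-\|S_a\|^2\big).$$

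Let $F(z)$ be the maximum of $U_z$ on $\Delta(S)$, and let $p(z)$ be its unique maximizer. With $Z$ a standard Gaussian vector in $\mathbb R^r$, define the *potential* and the *center* by

$$\Phi(\varphi,S)=\mathbb EF(Z),\qquad\pi(\varphi,S)=\mathbb Ep(Z).$$

By Danskin's theorem, $\nabla F(z)=S^\top p(z)$, so $F$ is $\sqrt\ell$-Lipschitz. The entropy term forces $p(z)$ to be positive on $A(S)$. First-order optimality then gives

$$U_z(q)\le F(z)-\mathrm{KL}(q\,\|\,p(z)),\qquad q\in\Delta(S). \tag{3}$$

Below, square roots, squares and products of vectors are taken entrywise. Recall that $\mathrm{KL}(q\|p)\ge\|\sqrt q-\sqrt p\|^2$, and that the right-hand side is jointly convex in $(p,q)$.

**Lemma 4.** *Let $F',p',\Phi',\pi'$ correspond to a second concave function $\varphi'$ and the same $S$.*

*(i) $\Phi'-\Phi\le\mathbb E\,(\varphi'-\varphi)(p'(Z))$.*

*(ii) If $\varphi'\le\varphi$ and $\Phi-\Phi'\le t$, where $t\ge e^{-\ell}$, then*

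$$\|\sqrt\pi-\sqrt{\pi'}\|\le\sqrt t,\qquad\|S^\top(\pi-\pi')\|\le4\sqrt\ell\,t .$$

*(iii) If $S^+=[S,s]$ and $A(S^+)\ne\emptyset$, then*

$$\Phi(\varphi,S^+)\le\Phi(\varphi,S)-\sum_a\pi_a\big(1-e^{-s_a^2/2}\big).$$

**Proof.** Taking $q=p'(z)$ in (3) gives

$$F'(z)-F(z)\le(\varphi'-\varphi)(p'(z))-\mathrm{KL}(p'(z)\|p(z)).$$

This proves (i). By Jensen's inequality, it also proves the first bound in (ii).

For the second bound, put $E=F-F'\ge0$. Then $\mathbb EE\le t$, and $E$ is $2\sqrt\ell$-Lipschitz. The Gaussian Poincaré inequality gives $\|E\|_{L^2}\le t+2\sqrt\ell$. Gaussian integration by parts gives $S^\top(\pi-\pi')=\mathbb E[ZE(Z)]$.

Let $\zeta=\langle e,Z\rangle$ for a unit vector $e$, and let $a=2\sqrt\ell$. Since $\mathbb E(\zeta-a)_+^2\le\frac12e^{-a^2/2}$, we obtain

$$\mathbb E[\zeta E]\le at+\|E\|_{L^2}\|(\zeta-a)_+\|_{L^2}\le2\sqrt\ell\,t+(t+2\sqrt\ell)\frac{e^{-\ell}}{\sqrt2}\le4\sqrt\ell\,t .$$

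(iii) Let $F^+$ correspond to $(\varphi,S^+)$. Since $A(S^+)\subset A(S)$, inequality (3) and the Gibbs variational formula give

$$F^+(z,\zeta)\le F(z)+\log\sum_ap_a(z)e^{\zeta s_a-s_a^2}.$$

Apply $\log t\le t-1$, and integrate over independent Gaussian $z$ and $\zeta$. □

## 3. The CPM with Accelerating Weights

We first give a procedure that selects weights and produces a nearly feasible average. It needs only $x^{k+1}\in H(\beta^k)$, and it does not use the fact that $x^{k+1}$ is a projection.

Given a target violation $\sigma$ and a length $\rho\ge\sigma>0$, set

$$\tau=\frac{\sigma}{4000},\quad\delta=\frac{\tau}{330\rho},\quad\eta=\frac{2\delta}{\tau},\quad Q=\Big\lceil\frac2\delta\Big\rceil,\quad n=mQ,\quad\ell=\log n,\quad T=\Big\lceil\frac{3\ell}\delta\Big\rceil .$$

Then $\ell\ge1$, $e^{-\ell}\le\delta$ and $T\le4\ell/\delta$. We index $\mathbb R^n$ by pairs $a=(i,j)$ with $1\le i\le m$ and $1\le j\le Q$, and define rescaled copies of the constraints by

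$$g_{(i,j)}(x)=c_i(x)/j .$$

For $0\le\nu\le\eta$, let $\psi_\nu(t)=\min\{\nu t,\eta t\}$. This function is concave in $t$ and nondecreasing in $\nu$. All ties below are broken by a fixed rule.

---

**Algorithm 1: (The Weight Selection Procedure)**

**Step 1:** Let $x$ be the current iterate. Set $\varphi=0$, and let $S$ have no columns.

**Step 2:** Begin a *phase*. With $\pi=\pi(\varphi,S)$, define

$$\mathcal N=\Big\{p\in\Delta(S)\ \Big|\ \|\sqrt p-\sqrt\pi\|\le\tfrac52\sqrt\delta,\ \ \|S^\top(p-\pi)\|\le12\sqrt\ell\,\delta\Big\},$$

and let $M(\cdot)=\max_{p\in\mathcal N}\langle p,g(\cdot)\rangle$.

**Step 3:** Take $p\in\mathcal N$ attaining $M(x)$. Choose $\beta_i$ proportional to $\sum_jp_{(i,j)}/j$, and obtain the next iterate $x'\in H(\beta)$. Go to Step 4 if $M(x')\le\tau/2$, or if

$$\|x'-x\|\le\rho\quad\text{and}\quad M(x')\ge M(x)/2. \tag{4}$$

Otherwise set $x:=x'$ and repeat Step 3.

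**Step 4:** For $0\le\nu\le\eta$, put

$$\varphi_\nu(q)=\varphi(q)+\psi_\nu(\langle q,g(x)\rangle-\tau)+\psi_\nu(\langle q,g(x')\rangle-\tau).$$

If $\Phi(\varphi_0,S)\le\Phi(\varphi,S)-\delta$, take $\nu=0$. Otherwise call the phase a *learning phase*, and take

$$\alpha=\frac{\tau}{2M(x')},\qquad\nu=\frac{\eta\alpha}3,\qquad u=\frac{\alpha(x'-x)}{\rho\sqrt\ell},\qquad y=\frac{\alpha(g(x')-g(x))}\rho .$$

In a learning phase, append $(u,y)$ to the pairs from earlier learning phases, and extend $S$ by one column as in Lemma 3.

In both cases, record each of $x,x'$ together with $\nu$, and set $\varphi:=\varphi_\nu$ and $x:=x'$. Return to Step 2 unless $T$ phases are complete.

**Step 5:** Let $(z_t,\nu_t)$, $1\le t\le2T$, be the records. Choose $\mu\in\prod_t[\nu_t,\eta]$ minimizing

$$\max_{a\in A(S)}\sum_t\mu_t(g_a(z_t)-\tau),$$

and report $z=\sum_t\mu_tz_t/\sum_t\mu_t$.

---

**Remark 1.** Step 3 selects the most violated combination in a small region around the center. After a short step, either the whole region is nearly satisfied, or the constraint values have changed in a way that $S$ did not predict. The potential decreases in both cases. A constraint that is often mispredicted loses its large copies from $A(S)$, but it then has a large Jensen gap.

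**Theorem 1.** *Let $X$ be a convex set, at every point of which each $c_i$ has a subgradient of norm at most $L$. Let $0<\sigma\le L\rho$ and $W\ge\sigma$. Suppose that the iterates of Algorithm 1 lie in $X$, that they satisfy $f(x^k)\le W$, and that at most $N$ steps are longer than $\rho$. Then the algorithm stops after at most*

$$(T+N)\Big(14+\log_2\frac W\sigma\Big)\ \text{steps},\qquad T=O\Big(\frac{L\rho}\sigma\log\frac{2mL\rho}\sigma\Big).$$

*The reported point $z$ is a convex combination of the iterates, and $f(z)\le\sigma$.*

**Proof.** We divide the proof into four parts. The first two establish, by induction on the phases, that the algorithm is well defined and that each phase lowers the potential by at least $\delta$. This decrease holds by definition for a phase that is not a learning phase.

*Part 1: replacing $\varphi$ by $\varphi_\nu$ costs at most $\delta$.* Consider a learning phase. With $S$ as at the start of the phase, write $\Phi=\Phi(\varphi,S)$, $\Phi_t=\Phi(\varphi_t,S)$ and $\pi_t=\pi(\varphi_t,S)$. Put $M=M(x)$ and $M'=M(x')$.

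We have $\varphi_0\le\varphi$, $\varphi_0\le\varphi_t$ and $\Phi-\delta<\Phi_0\le\Phi$. Apply Lemma 4(ii) to the pair $(\varphi,\varphi_0)$ with the bound $\delta$, and to the pair $(\varphi_t,\varphi_0)$ with the bound $2\delta$. Since $1+\sqrt2\le5/2$, we obtain

$$\pi_t\in\mathcal N\quad\text{whenever }0\le t\le\eta\text{ and }\Phi_t\le\Phi+\delta. \tag{5}$$

In particular, $\pi_0\in\mathcal N$. Since $\psi_0(t)\le0$ and $\psi_0(t)\le\eta t$, Lemma 4(i) gives

$$-\delta<\Phi_0-\Phi\le\eta(\langle\pi_0,g(x')\rangle-\tau)\le\eta(M'-\tau).$$

Hence $M'>\tau/2$, so the phase ended through (4). It follows that

$$0<\alpha<1,\qquad\nu=\frac{\delta}{3M'}<\eta,\qquad\|u\|\le\ell^{-1/2},\qquad|y_{(i,j)}|\le1/j .$$

Lemma 3(ii) with $\xi=0$ now shows that the rows $(i,Q)$ of the extended matrix have squared norm at most $T/Q^2\le\ell$. Thus $A(S)$ stays nonempty.

We claim that $\Phi_\nu\le\Phi+\delta$. Otherwise, by continuity, $\Phi_t=\Phi+\delta$ for some $t\in(0,\nu)$, and $\pi_t\in\mathcal N$ by (5). Lemma 4(i), the bound $\psi_t(r)\le tr$ and (4) then give the contradiction

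$$\delta\le t\langle\pi_t,g(x)+g(x')\rangle\le t(M+M')\le3tM'<\delta .$$

This proves the claim, and (5) gives $\pi_\nu\in\mathcal N$.

*Part 2: the new column gains at least $2\delta$.* Let $p,p'\in\mathcal N$ attain $M$ and $M'$, where $p$ is the vector used in Step 3. Then $\langle p,g(x')\rangle\le0$ and $\langle p',g(x)\rangle\le M$. Therefore $\langle p'-p,g(x')-g(x)\rangle\ge M'$, that is,

$$\langle p'-p,y\rangle\ge\frac{\tau}{2\rho}=165\delta .$$

In the notation of Lemma 3, the new column is $s=v/b_0$, where $v=y-Sb$, $\|b\|\le\ell^{-1/2}$ and $b_0^2\le2$. Thus $|v_a|\le2$ on $A(S)$. The definition of $\mathcal N$ gives $|\langle p'-p,Sb\rangle|\le24\delta$, so

$$\langle p'-p,v\rangle\ge141\delta .$$

The square roots of any two vectors of $\mathcal N$ are at distance at most $5\sqrt\delta$. Hence $\|\sqrt q\,v\|\le\|\sqrt{\pi_\nu}\,v\|+10\sqrt\delta$ for $q\in\mathcal N$. By the Cauchy–Schwarz inequality,

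$$141\delta\le\big\langle\sqrt{p'}-\sqrt p,\ (\sqrt{p'}+\sqrt p)\,v\big\rangle\le10\sqrt\delta\,\|\sqrt{\pi_\nu}\,v\|+100\delta .$$

Consequently, $\langle\pi_\nu,v^2\rangle\ge16\delta$. On $A(S)$ we have

$$1-e^{-s_a^2/2}\ge1-e^{-v_a^2/4}\ge v_a^2/8 .$$

Lemma 4(iii) now gives $\Phi(\varphi_\nu,[S,s])\le\Phi_\nu-2\delta\le\Phi-\delta$.

*Part 3: the number of steps.* Exactly $T$ steps end a phase. Every other step has $M(x')>\tau/2$, and it is either longer than $\rho$ or satisfies $M(x')<M(x)/2$. Since $M(\cdot)\le W$ at the iterates, fewer than $\log_2(2W/\tau)$ steps of the last kind can occur consecutively. Each maximal string of the remaining steps is therefore shorter than this, and it is followed by a long step or a step that ends a phase. The stated bound follows from $1+\log_28000<14$.

*Part 4: the reported point.* The initial potential is $\log n=\ell$, so the final potential is at most $\ell-T\delta\le-2\ell$. For each $q\in\Delta(S)$, we have $\Phi(\varphi,S)\ge\mathbb EU_Z(q)\ge\varphi(q)-\ell$. Therefore

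$$\varphi(q)=\min_{\mu\in\prod_t[\nu_t,\eta]}\ \sum_t\mu_t(\langle q,g(z_t)\rangle-\tau)\le-\ell,\qquad q\in\Delta(S).$$

By the minimax theorem, the vector $\mu$ of Step 5 satisfies

$$\sum_t\mu_t\Big(\frac{c_i(z_t)}j-\tau\Big)<0\quad\text{for all }(i,j)\in A(S). \tag{6}$$

In particular, $\bar\mu=\sum_t\mu_t$ is positive, and $\bar\mu\le2T\eta$.

Fix $i$, and choose $\xi\in\partial c_i(z)$ with $\|\xi\|\le1$. Put

$$D(x)=c_i(x)-c_i(z)-\langle\xi,x-z\rangle\ge0,\qquad G=\frac1{\bar\mu}\sum_t\mu_tD(z_t).$$

The linear term in $D$ averages to zero. Hence (6) becomes

$$c_i(z)<j\tau-G\quad\text{whenever }(i,j)\in A(S). \tag{7}$$

Below, $\sum'$ denotes a sum over the learning phases. Since $\mu_t\ge\nu_t$ and $\nu=\eta\alpha/3$ in these phases,

$$G\ge\frac1{6T}{\sum}'\alpha\,(D(x)+D(x')).$$

In a learning phase we also have $\alpha\le1$ and $|D(x')-D(x)|\le2\rho$. Apply Lemma 3(ii) to the row $(i,1)$ with the vector $\sqrt\ell\,\xi$. For $V=\|S_{(i,1)}\|^2$, it gives

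$$V\le\ell+{\sum}'\frac{\alpha^2(D(x')-D(x))^2}{\rho^2}\le\ell+\frac2\rho{\sum}'\alpha\,(D(x)+D(x'))\le\ell+\frac{12TG}\rho .$$

Since $T\le4\ell/\delta$ and $\rho\delta=\tau/330$, we obtain $V/\ell\le1+15840\,G/\tau$.

By linearity, $S_{(i,j)}=S_{(i,1)}/j$. Thus the smallest $j$ with $(i,j)\in A(S)$ satisfies

$$j\le1+\sqrt{V/\ell}\le2+\sqrt{15840\,G/\tau}.$$

Substituting into (7) yields

$$c_i(z)\le2\tau+\sqrt{15840\,\tau G}-G\le3962\,\tau\le\sigma .$$

As $i$ was arbitrary, the proof is complete. □

**Corollary 1.** *Let $X$ be as in Theorem 1, with diameter at most $D$ and $X\cap C\ne\emptyset$. Suppose that $x^0\in X$ is given and that an oracle returns an arbitrary point of $X\cap H(\beta)$. For $0<\varepsilon\le LD$, a point $z\in X$ with $f(z)\le\varepsilon$ is obtained with*

$$O\Big(\frac{LD}\varepsilon\,\log\frac{2mLD}\varepsilon\,\log\frac{2LD}\varepsilon\Big)$$

*oracle calls and evaluations of $c$.*

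**Proof.** Take $\rho=D$, $\sigma=\varepsilon$, $W=LD$ and $N=0$ in Theorem 1. □

Theorem 1 says nothing about the iterates themselves, which might circle around $C$ while their averages approach it. The second algorithm detects this behavior. Every one of its steps is the projection (1) from the current iterate. The points $z_j$ serve only to decide which weights to use next.

---

**Algorithm 2: (The CPM with Accelerating Weights)**

**Step 1:** Set $d:=R$ and $J:=\lceil\log_2(4\kappa^{2/3})\rceil$.

**Step 2:** Begin a *stage*. Put $\rho=d\kappa^{-1/3}$ and $\sigma_j=2^{-j}\rho$ for $0\le j\le J$.

**Step 3:** While the current iterate $x$ satisfies $f(x)>\rho$, perform (1) with all the weight on a most violated constraint. Then begin an *attempt* by setting $z_0:=x$ and $j:=1$.

**Step 4:** Run Algorithm 1 from the current iterate with parameters $\sigma_j$ and $\rho$, using (1) for its steps. Let $z_j$ be the reported point, and let $x$ be the last iterate.

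**Step 5:** If

$$\|x-z_j\|^2>\frac{j\,d^2}{16J}, \tag{8}$$

the attempt *fails at level $j$*; return to Step 3. Otherwise, if $j<J$, set $j:=j+1$ and return to Step 4. If $j=J$, set $d:=d/2$ and return to Step 2.

---

The following is our main result.

**Theorem 2.** *Assume (A). The sequence generated by Algorithm 2 converges in norm to a point $x^*\in C$, and*

$$\|x^k-x^*\|\le2\operatorname{dist}(x^k,C)\le2R\,2^{-\lfloor k/K\rfloor},\qquad k\ge0,$$

*where*

$$K=O\big(\kappa^{2/3}\log^2(2\kappa)\,\log(2m\kappa)\big)$$

*with an absolute implied constant.*

**Proof.** Initially $\operatorname{dist}(x^0,C)\le R$. We show that a stage which starts at a point $x$ with $\operatorname{dist}(x,C)\le d$ takes at most $K$ steps and ends at distance at most $d/2$ from $C$.

Put $\theta=d/(4\kappa)\le\gamma$. The choice of $J$ gives $\theta/2<\sigma_J\le\theta$. By Lemma 1(ii), applied to $P_Cx$, there is a point $\hat x$ with $f(\hat x)\le-\theta$ and $\|x-\hat x\|\le5d/4$. Summing (2) with $z=\hat x$ over any initial part of the stage gives

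$$\sum_k\|x^{k+1}-x^k\|^2+2\theta\sum_k\lambda_k\le2d^2 .$$

Thus the stage satisfies

$$\#\{k\mid\|x^{k+1}-x^k\|>\rho\}\le2\kappa^{2/3},\qquad\sum_k\lambda_k\le4\kappa d. \tag{9}$$

Each projection in Step 3 lowers a 1-Lipschitz constraint from above $\rho$ to at most zero. It is therefore longer than $\rho$ and is counted in (9). By Lemma 1(i) and (iii), all iterates of the stage satisfy $f(x^k)\le d$. Hence Theorem 1 applies to every run of Algorithm 1, with $W=d$. In particular, each run terminates, and $f(z_j)\le\sigma_j$ for all $j\ge0$.

Suppose that an attempt fails at level $j$. Let its last run go from $x^a$ to $x^b$, with multiplier sum $\Lambda$. Either the previous test was passed, or $j=1$ and $x^a=z_0$. In both cases,

$$\|x^a-z_{j-1}\|^2\le\frac{(j-1)d^2}{16J}.$$

Apply Lemma 2 with $z=z_{j-1}$, $z'=z_j$ and $\sigma=2\sigma_j$. Together with (8), it gives $4\sigma_j\Lambda>d^2/(16J)$, that is,

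$$2^j<\frac{64J\rho\,\Lambda}{d^2}. \tag{10}$$

Different attempts consist of different steps. Summing (10) and using (9), we obtain

$$\sum_{\text{failed attempts}}2^j\le256J\kappa^{2/3}.$$

So only finitely many attempts fail, and the stage ends.

In an attempt that reaches level $j$, the ratios $\rho/\sigma_i=2^i$ of its runs sum to less than $2^{j+1}$. For the successful attempt, $2^{J+1}\le16\kappa^{2/3}$. Since $J\ge2$, the sum of these ratios over all runs of the stage is at most $520J\kappa^{2/3}$.

By Theorem 1, the runs therefore have $O(J\kappa^{2/3}\log(2m\kappa))$ phases in total. By (9), they contain at most $2\kappa^{2/3}$ long steps in total. Finally,

$$14+\log_2(d/\sigma_j)\le17+\log_2\kappa .$$

Summing the step bound of Theorem 1 over the runs, and adding the projections of Step 3, gives the stated value of $K$.

At the end of the stage, $\|x-z_J\|\le d/4$ and $f(z_J)\le\theta$. Lemma 1(ii) gives

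$$\operatorname{dist}(x,C)\le d/4+\kappa\theta=d/2 .$$

Since $\operatorname{dist}(x^k,C)$ is nonincreasing, it follows that $\operatorname{dist}(x^k,C)\le R\,2^{-\lfloor k/K\rfloor}$.

Fejér monotonicity with respect to $P_Cx^k$ gives $\|x^{k'}-x^k\|\le2\operatorname{dist}(x^k,C)$ for $k'\ge k$. Hence the sequence is Cauchy, its limit belongs to $C$, and the remaining estimate follows by letting $k'\to\infty$. □

**Corollary 2.** *Let $w\in C$ and $\|x^0-w\|\le R$, and assume the subgradient bound of (A) on the ball of radius $R$ about $w$. No Slater point is assumed. Given $0<\varepsilon\le LR$, apply Algorithm 2 to the functions $c_i-\varepsilon/2$. Then $f(x^k)\le\varepsilon$ for every $k\ge k_\varepsilon$, where*

$$k_\varepsilon=O\Big(\Big(\frac{LR}\varepsilon\Big)^{2/3}\log^3\frac{2LR}\varepsilon\,\log\frac{2mLR}\varepsilon\Big).$$

**Proof.** The shifted system satisfies (A) with $\gamma=\varepsilon/2$ and $\kappa=2LR/\varepsilon$. Theorem 2 and Lemma 1(iii) give $f(x^k)\le\varepsilon/2+LR\,2^{-\lfloor k/K\rfloor}$. Take $k_\varepsilon=K\lceil\log_2\kappa\rceil$. □

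**Remark 2.** The steps in Corollary 2 are still of the form (1) once the redundant inequality $-1\le0$ is added to the original system.

**Remark 3.** Algorithm 2 uses one projection and one evaluation of $c$ per step. It needs $L,R,\gamma$, but neither $w$, the subgradients nor the multipliers $\lambda_k$. Computing its weights involves finite-dimensional convex programs and Gaussian integrals, which we treat as exact and do not count. The constants are large, so the result is a complexity bound rather than a practical iteration count.

## 4. Examples and Lower Bounds

In this section, we show that the exponents above cannot be improved. The first example is the classical thin wedge. It explains why satisfied constraints must receive weight.

**Example 1.** Let $\kappa\ge3$, and choose $\vartheta\in(0,\pi/4)$ with $\sin\vartheta=2/\kappa$. In $\mathbb R^2$, take

$$c_\pm(x)=\pm x_1\cos\vartheta+x_2\sin\vartheta,\qquad x^0=(\sin\vartheta,\cos\vartheta).$$

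Assumption (A) holds with $w=(0,-1)$, $L=1$, $R=2$ and $\gamma=\sin\vartheta$.

At a positive multiple of $(\pm\sin\vartheta,\cos\vartheta)$, exactly one constraint is violated. Every rule supported on the violated constraints therefore produces

$$x^k=(\cos2\vartheta)^k\big((-1)^k\sin\vartheta,\ \cos\vartheta\big).$$

These points lie in the polar cone of $C$, so $\operatorname{dist}(x^k,C)=(1-8/\kappa^2)^k$.

By a *deterministic rule* we mean a map from the parameters $m,L,R,\gamma$, the past iterates and their constraint values to the next weight vector. The following bound adapts the adversarial chain constructions of Nemirovsky [20] and of Kornowski and Shamir [10].

**Theorem 3.** *For every $k\ge1$ and every deterministic rule, there are $m=12k$ affine constraints on $\mathbb R^{2k}$ satisfying (A) with $L=R=1$ and $\kappa\le17k^{3/2}$, for which*

$$\operatorname{dist}(x^k,C)>1/3 .$$

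**Proof.** We use the following fact. A subspace of $\mathbb R^N$ of codimension at most $N/2$ contains a vector $\omega\in[-1,1]^N$ with $\|\omega\|^2\ge N/2$. Indeed, an extreme point of its intersection with the cube has at least $N/2$ coordinates equal to $\pm1$.

Put $n=2k$, $h=n^{-1/2}$ and $\gamma=h/(6n)$. We shall choose mutually orthogonal vectors $\omega_1,\dots,\omega_n\in[-1,1]^{6k}$ with $\|\omega_j\|^2\ge3k$. For $x\in\mathbb R^n$, with the convention $x_0=h$, define

$$r(x)=\frac1{2\sqrt n}\sum_{j=1}^n(x_j-x_{j-1})\,\omega_j .$$

The constraints are $\pm r_i(x)-\gamma\le0$. Their gradients have norm at most one. With initial point zero and $w=(h,\dots,h)$, assumption (A) holds with $\kappa=6n^{3/2}\le17k^{3/2}$.

Suppose that $t<k$, that $\omega_1,\dots,\omega_{t+1}$ have been chosen, and that the iterates up to $x^t$ are supported on the first $t$ coordinates. Their constraint values involve only the chosen vectors, so $\beta^t$ is determined. Write

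$$\langle\beta^t,c(x)\rangle=\langle p^t,r(x)\rangle-\gamma .$$

We require every $\omega_j$ with $j\ge t+2$ to be orthogonal to $p^t$. The combined constraint is then determined and depends only on the first $t+1$ coordinates. Hence $x^{t+1}$ is determined and is supported on those coordinates. Each $\omega_j$ is subject to fewer than $3k$ orthogonality conditions, so all the choices are possible.

Orthogonality and the Cauchy–Schwarz inequality give, for every $x$,

$$\|r(x)\|_\infty^2\ge\frac{\|r(x)\|^2}{6k}\ge\frac1{8n}\sum_j(x_j-x_{j-1})^2\ge\frac1{8n^2}\max_j(x_j-h)^2. \tag{11}$$

Thus every point of $C$ has all its coordinates at least $h/2$. The last $k$ coordinates of $x^k$ vanish, so

$$\operatorname{dist}(x^k,C)\ge\sqrt k\,h/2=1/\sqrt8>1/3.\qquad\square$$

**Remark 4.** The construction of the $\omega_j$ works for every shift $\gamma\ge0$, and (11) gives $\|r(x^k)\|_\infty\ge1/(8k^{3/2})$. Applied to the consistent system $\pm r_i\le0$, this shows that the exponent in Corollary 2 is also optimal for deterministic rules.

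**Example 2.** Let $X$ be the unit ball of $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$. Consider the constraints $\pm r_i\le0$, where

$$r(x)=(k+1)^{-1/2}\sum_{j=0}^kx_j\omega_j,\qquad\omega_j\in[-1,1]^{2k+2},\qquad\|\omega_j\|^2\ge k+1 .$$

Start at $e_0$, and let the oracle answer the query $\beta^t$ with $e_{t+1}$. This answer is valid if $\omega_{t+1}$ is chosen orthogonal to $p^t$. We also choose it orthogonal to $\omega_0,\dots,\omega_t$, which the fact above permits.

Every $z\in\operatorname{conv}\{e_0,\dots,e_k\}$ then satisfies

$$f(z)\ge\frac{\|z\|}{\sqrt{2(k+1)}}\ge\frac1{\sqrt2\,(k+1)}.$$

Hence Corollary 1 is optimal, up to logarithmic factors, among deterministic methods that return a convex combination of the initial point and the responses.

## 5. Conclusions

Under assumption (A), the worst-case number of combination projections needed to bring the error below a small fixed fraction of $R$ is of order $\kappa^2$ when only violated constraints receive weight. When all constraints may receive weight, it is of order $\kappa^{2/3}$ for deterministic rules and large $m$, up to factors logarithmic in $m$ and $\kappa$. This answers the question of [1] in that setting, and the faster rate holds for the iterates of (1) themselves.

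Two questions remain open. We have not determined the best last-iterate rate when there is no Slater point and the shift in Corollary 2 is not allowed. We also do not know whether the rate of Theorem 2 can be attained by weights that are cheap to compute.
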